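\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace*{\fill}$\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\R}{\mathbb R}
\newcommand{\mm}{\mathfrak m}
\newcommand{\EE}{\mathcal E}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\id}{{\rm id}}
\newcommand{\wstar}{\overset{*}{\rightharpoonup}}

\begin{document}

\title{Clock Dependence of Local Optimality for a Class of Time-Optimal Control Problems Governed by Semilinear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
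\maketitle

\noindent{\bf Abstract.} {\small When the final time is free, local optimality is defined by comparing controls after a change of time, usually the linear one. We ask whether the choice of this clock matters. We treat semilinear parabolic problems with control bounds, finitely many final constraints and a running cost that separates state and control, at an extremal satisfying the Legendre--Clebsch condition and a linear independence condition. If the cost grows quadratically for the frozen horizon $T_*$, a dichotomy holds. Either the control is continuous in time and all clocks agree, or it jumps, and then some smooth clock certifies optimality whatever multiple of $(T-T_*)^2$ is subtracted from the cost. Under a regularity condition at the final time, we characterize quadratic growth in a Skorokhod neighborhood. Finiteness of the number of switchings is part of the characterization and is not assumed. An example shows that a horizon certified by every clock can be a strict local maximum of the value function.}

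\section{Introduction}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded domain with $C^2$ boundary. We write $Q_T=\Omega\times(0,T)$, $H=L^2(\Omega)$, $V=H^1_0(\Omega)$, $D=H^2(\Omega)\cap V$ and $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$. The unknowns of our problem are a horizon $T>0$, a control $u\in L^\infty(Q_T)$ and its state $y$:
\[
(P)\qquad\begin{cases}
J(T,y,u)=\psi_0(T,y(T))+\displaystyle\int_{Q_T}\big(L(x,t,y)+\ell(x,t,u)\big)dxdt\to\inf,\\[2mm]
y_t+Ay+\psi(x,t,y)=u\ \text{ in }Q_T,\quad y=0\ \text{ on }\partial\Omega\times(0,T),\quad y(0)=y_0,\\
\psi_i(T,y(T))\le0,\quad i=1,\dots,m,\\
a\le u\le b\ \text{ a.e. in }Q_T.
\end{cases}
\]
Its feasible set is called $\Phi$. The function $\ell$ need not be convex in $u$. It may, for instance, describe a heater with two efficient operating levels.

Controls with different horizons have different domains, so a notion of local solution needs a rule for comparing them. Khanh, Kien and R\"osch \cite[Definition 3.1]{KKR} regard $u$ as close to $u_*$ when $u(x,Tt/T_*)-u_*(x,t)$ is uniformly small, and they prove second-order conditions for this notion. The same linear change of time underlies \cite{BPV,KK,MO}. It spreads the extra time $T-T_*$ evenly over the process. One could just as well spend it early or late, that is, replace $Tt/T_*$ by $t+(T-T_*)\eta(t)$ with $\eta(0)=0$ and $\eta(T_*)=1$. We call $\eta$ a clock and ask: \emph{does local optimality depend on the clock, and which test remains when no clock is singled out?}

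We answer this for extremals that satisfy the Legendre--Clebsch condition of \cite{KKR} and a linear independence condition.
\begin{itemize}
\item Given quadratic growth for the frozen horizon, the clock matters exactly when $u_*$ jumps in time. In that case a suitable clock certifies a stationary horizon however concave the cost is in $T$ (Theorem \ref{T1}).
\item Given some regularity at the final time, quadratic growth in a Skorokhod neighborhood is equivalent to four explicit conditions (Theorem \ref{T3}). One of them restricts the number of switchings, and one says that the Hamiltonian is conserved. Theorem \ref{T2} gives the test for a single clock, for controls with a square integrable number of switchings.
\item Passing the test for all clocks does not make $T_*$ a good horizon. In Theorem \ref{T4} every nearby horizon is strictly better.
\end{itemize}

The closest remark we know of is due to Court, Kunisch and Pfeiffer \cite[Section 2.2]{CKP}. They rescale time in a hybrid parabolic problem and observe that local solutions of the rescaled problem have no evident counterpart in the original one. Varying the time scale to obtain conservation of the Hamiltonian is an idea of Dubovitskii and Milyutin (see \cite{Dm}); parabolic versions are in \cite{CKP,RZ}. For ordinary differential equations, quadratic forms with extra terms at the jumps of the control are due to Osmolovskii \cite{MiOs,Os}, and Agrachev and Motta \cite{AM} recently gave a geometric theory with free final time. Our form is modeled on Osmolovskii's. In these works finitely many switchings are assumed, and a change of time can move each of them separately. For partial differential equations on a fixed domain, Bayen and Silva \cite{BS} study strong solutions when the Hamiltonian has a unique minimizer. Christof and G.~Wachsmuth \cite{CW} and D.~and G.~Wachsmuth \cite{WW} obtain surface terms for discontinuous controls in $L^1$ neighborhoods, with explicit formulas when the switching set is a regular level set of the adjoint state. From them we take the use of measures as critical directions. To our knowledge, none of these papers compares different clocks.

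Two difficulties arise. First, local optimality in the present sense does not give Pontryagin's principle, so there is no switching function and the switching times are merely measurable in $x$. We work in $L^2(\Omega;L^1(0,T_*))$ and control the states by a maximal inequality. Second, a clock gives the same delay to all points that switch at the same instant. The corner conditions therefore hold only on average, and the switching set has motions that no clock detects. Unlike \cite{KKR}, we do not treat mixed constraints or running costs that couple $y$ and $u$.

Section 2 collects facts on parabolic equations and Section 3 states the results. Section 4 expands the problem on a fixed time interval. The theorems are proved in Section 5.

\section{Related results}

\subsection{State equation}

Fix $(T_*,y_*,u_*)\in\Phi$, with cost $J_*$. After a change of units, $T_*=1$, and we put $Q=Q_1$. Functions written without arguments are evaluated along this triple. We assume:
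\begin{itemize}
\item[$(H1)$] The coefficients $a_{ij}=a_{ji}\in C^1(\overline\Omega)$ are uniformly elliptic, and $y_0\in V\cap W^{2-2/p,p}(\Omega)$ for some $p>1+N/2$.
\item[$(H2)$] The functions $\psi,L,\ell$ and their derivatives up to order two in the last two variables are continuous on $\overline\Omega\times[0,\infty)\times\R$, and $\psi_y\ge0$.
\end{itemize}
Let $U=\{v\in L^\infty(Q):a\le v\le b\}$. We identify $(T,y,u)$ with the pair $(T,v)$, where $v(x,s)=u(x,Ts)$. The function $\zeta(x,s)=y(x,Ts)$ solves
\begin{equation}\label{state}
\zeta_s+T\big(A\zeta+\psi(x,Ts,\zeta)\big)=Tv,\qquad\zeta(0)=y_0 .
\end{equation}
By the maximum principle and $L^p$ theory (\cite[Theorem IV.9.1]{LSU}; compare \cite[Lemma 2.2]{KKR}), these solutions are bounded in $W^{2,1}_p(Q)$ for $|T-1|\le\frac12$ and $v\in U$. This space is compactly embedded in $C(\overline Q)$. By uniqueness, $\zeta\in C(\overline Q)$ therefore depends continuously on $(T,v)$ when $U$ carries the $L^1$ metric.

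\subsection{Linearized equation}

For $0<r\le1$ put
\[
W_r=L^2(0,r;D)\cap H^1(0,r;H),\quad Y_r=L^2(\Omega;C[0,r]),\quad Y=Y_1,\quad X=L^2(\Omega;L^1(0,1)).
\]
Then $C^1(\overline Q)$ is dense in $Y$, and $L^2(Q)\subset X\subset Y^*$ with $\|\cdot\|_{Y^*}\le\|\cdot\|_X\le\|\cdot\|_{L^2}$. For $c\in L^\infty(Q)$ and $(f,g)\in L^2(Q)\times H$, let $q=P_{T,c}(f,g)$ be the weak solution of the Dirichlet problem
\[
-q_t+T(Aq+cq)=f,\qquad q(1)=g .
\]
We abbreviate $P=P_{1,\psi_y}$.

\begin{lemma}\label{L21}
$(a)$ $P_{T,c}:L^2(Q)\times H\to Y$ is bounded, and $P_{T,c}\to P$ in operator norm as $T\to1$ and $\|c-\psi_y\|_\infty\to0$.

\noindent $(b)$ The map $f\mapsto P(f,0)$ is compact into $Y$. The map $g\mapsto P(0,g)$ is compact into $L^2(Q)$ and into $Y_r$ for every $r<1$.
\end{lemma}
\begin{proof}
The embedding $W_r\subset Y_r$ is compact, by the Aubin--Lions lemma and the inequality $\|q\|_{Y_r}^2\le r^{-1}\|q\|_{L^2}^2+2\|q\|_{L^2}\|q_t\|_{L^2}$. The map $q\mapsto-q_t+T(Aq+cq)$ is an isomorphism from $\{q\in W_1:q(1)=0\}$ onto $L^2(Q)$ and depends continuously on $(T,c)$. With $(S_Tg)(t)=e^{-T(1-t)A}g$ we have $P_{T,c}(f,g)=S_Tg+P_{T,c}(f-TcS_Tg,0)$. So only $S_T$ needs to be studied.

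Stein's maximal theorem \cite[Chapter III, \S3]{St} applies to every strongly continuous self-adjoint semigroup on $L^2$ that is contractive in $L^1$ and $L^\infty$. It gives $\|\sup_{t>0}|e^{-tA}g|\|_H\le C\|g\|_H$. Since $S_TV\subset W_1\subset Y$ and $V$ is dense in $H$, the map $S_T:H\to Y$ is bounded. For $g\in V$ and $\chi(t)=(e^{-TtA}-e^{-tA})g$ we have $\chi(0)=0$, and the spectral theorem yields, for $|T-1|\le\frac12$,
\[
\int_\Omega\sup_t\chi^2dx\le2\Big(\int_0^\infty\|\chi\|_H^2\frac{dt}t\Big)^{1/2}\Big(\int_0^\infty t\|\chi_t\|_H^2dt\Big)^{1/2}\le C|T-1|\,\|g\|_H^2 .
\]
This proves $(a)$. Finally, $S_1$ is bounded from $H$ into $L^\infty(0,1;H)$ and into $W_r$ for each $r<1$, which gives $(b)$.
\end{proof}

Put $f_*=\partial_ty_*-t\psi_t\in L^2(Q)$. For $(\delta,\rho)\in\R\times Y^*$ we solve
\begin{equation}\label{lin}
z_t+Az+\psi_yz=\rho+\delta f_*,\qquad z(0)=0,
\end{equation}
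by transposition: $(z,z(1)):=P^*(\rho+\delta f_*)\in L^2(Q)\times H$.

\begin{lemma}\label{L22}
Let $\delta_n\to\delta$ and $\rho_n\wstar\rho$ in $Y^*$. Then $z_n\to z$ in $L^2(Q)$ and $z_n(1)\rightharpoonup z(1)$ in $H$. The last convergence is strong if $|\langle\rho_n,q\rangle|\le C(\|q\|_{L^2(Q)}+\|q\|_{Y_r})$ for some $r<1$ and all $n$ and $q\in Y$.
\end{lemma}
\begin{proof}
Weak convergence follows from the definition. Equicontinuous functionals that converge pointwise converge uniformly on totally bounded sets. Apply this to the images of the unit balls under the two maps in Lemma \ref{L21}$(b)$.
\end{proof}

\begin{lemma}\label{L23}
Let $g\in V\cap C(\overline\Omega)$, $f\in L^\infty(Q)$, $f_t\in L^p(Q)$ and $q=P(f,g)$. Then $q\in W_1\cap C(\overline Q)$, and $q_t\in W^{2,1}_p(Q_r)$ for every $r<1$.
\end{lemma}
\begin{proof}
The first assertion is classical. Let $\chi(t)$ be smooth and vanish near $t=1$. Then $(-\partial_t+A)(\chi q)=F:=\chi(f-\psi_yq)-\chi'q$ is bounded, so $q\in W^{2,1}_p(Q_r)$ for all $r<1$. As $\partial_ty_*\in L^p(Q)$, it follows that $F_t\in L^p(Q)$. Now $(\chi q)_t$ solves the same problem with source $F_t$.
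\end{proof}

\section{Main results}

Let $I_0=\{i\ge1:\psi_i(1,y_*(1))=0\}$. We make the following assumptions.
\begin{itemize}
\item[$(H3)$] Each $\psi_i:(0,\infty)\times C(\overline\Omega)\to\R$ is continuous. There are $\psi_{iT}\in\R$, $\psi_{i\zeta}\in V\cap C(\overline\Omega)$ and a bounded quadratic form $\psi_i''$ on $\R\times H$ such that, as $|\delta|+\|z\|_{C(\overline\Omega)}\to0$,
\[
\psi_i(1+\delta,y_*(1)+z)=\psi_i(1,y_*(1))+\psi_{iT}\delta+(\psi_{i\zeta},z)_H+\tfrac12\psi_i''(\delta,z)+o(\delta^2+\|z\|_H^2).
\]
\item[$(H4)$] The functions $P(0,\psi_{i\zeta})$, $i\in I_0$, are linearly independent in $L^2(\{a<u_*<b\})$.
\item[$(H5)$] There are $\mu_i\ge0$, $i\in I_0$, and $\Lambda>0$ with the following property. Put $\Psi=\psi_0+\sum_{I_0}\mu_i\psi_i$, $\varphi=-P(L_y,\Psi_\zeta)$ and $h(x,t,u)=\ell(x,t,u)-\varphi(x,t)u$. Then, for a.a. $(x,t)\in Q$, the value $u=u_*(x,t)$ satisfies
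\begin{equation}\label{kkt}
h_u(x,t,u)(u'-u)\ge0\quad\forall u'\in[a,b],\qquad\ell_{uu}(x,t,u)\ge\Lambda .
\end{equation}
\item[$(H6)$] Either $(a)$ there is $r'<1$ such that $u_*(x,\cdot)$ is continuous on $[r',1]$ for a.a. $x$, or $(b)$ $\varphi_t\in C(\overline Q)$, $\varphi_{tt}\in L^1(Q)$ and $\Psi''$ is sequentially weakly continuous.
\end{itemize}
Hypothesis $(H5)$ consists of the first-order conditions for the frozen horizon and the Legendre--Clebsch condition of \cite[Theorem 3.2]{KKR}. Condition $(H6)(b)$ holds, for instance, if $L=\psi=0$ and the $\psi_i$ are $C^2$ functions of $T$ and of finitely many coefficients of $y(T)$ in an eigenbasis of $A$.

For a change of time $\xi$ we write $(u\circ\xi)(x,t)=u(x,\xi(t))$. Following Skorokhod \cite{Sk}, put
\[
{\rm dist}_S(T,u)=\inf_\xi\big(\|\xi-\id\|_{C[0,1]}+\|u\circ\xi-u_*\|_{L^\infty(Q)}\big),
\]
where $\xi$ runs over the increasing bi-Lipschitz maps of $[0,1]$ onto $[0,T]$.

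\begin{definition}\label{D1}{\rm
A \emph{clock} is a function $\eta\in C^1[0,1]$ with $\eta(0)=0$ and $\eta(1)=1$. For $T$ near $1$, the map $\xi_T=\id+(T-1)\eta$ is an increasing diffeomorphism of $[0,1]$ onto $[0,T]$. The reference triple is \emph{$\eta$-locally optimal} if, for some $\varepsilon>0$,
\[
J(T,y,u)\ge J_*\quad\text{for all }(T,y,u)\in\Phi\text{ with }|T-1|+\|u\circ\xi_T-u_*\|_\infty\le\varepsilon .
\]
It is \emph{strongly locally optimal} if this inequality holds whenever $|T-1|+\|\zeta-y_*\|_\infty\le\varepsilon$. It satisfies the \emph{growth condition} $(G)$ if, for some $\kappa,\varepsilon>0$,
\[
J(T,y,u)\ge J_*+\kappa\big((T-1)^2+\|v-u_*\|_X^2\big)\quad\text{for all }(T,y,u)\in\Phi\text{ with }{\rm dist}_S(T,u)\le\varepsilon .
\]
The same condition restricted to $T=1$ is called $(G_1)$.}
\end{definition}
For $\eta=\id$ we recover \cite[Definition 3.1]{KKR}, because the distance between the states that appears there is automatically small by Section 2.1. Condition $(G)$ implies local optimality for every clock.

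Let $\mathcal G=L+\ell+\varphi(\psi-u)$, where $\varphi$ counts as an independent variable when $\mathcal G$ is differentiated, and put
\[
\EE=\Psi_T+\int_Q(\mathcal G+\varphi Ay_*+t\mathcal G_t)\,dxdt .
\]
The equation $\EE=0$ is the optimality condition for $T_*$ in \cite{KKR}. For $\gamma\in\R$, let $(P_\gamma)$ be problem $(P)$ with the cost $J-\gamma(T-1)^2$. The hypotheses, the number $\EE$ and condition $(G_1)$ do not depend on $\gamma$.

\begin{theorem}\label{T1}
Assume $(H1)$--$(H5)$, $(G_1)$ and $\EE=0$. Then, for a.a. $x$, the function $u_*(x,\cdot)$ is piecewise continuous on $[0,r]$ for every $r<1$, and one of two cases occurs.

\noindent $(a)$ For a.a. $x$ it has no jump in $(0,1)$. Then, for each $\gamma$, the reference triple is $\eta$-locally optimal for $(P_\gamma)$ either for all clocks $\eta$ or for none.

\noindent $(b)$ It has a jump for all $x$ in a set of positive measure. Then, for each $\gamma$, the triple is $\eta$-locally optimal for $(P_\gamma)$ for some clock $\eta\in C^\infty[0,1]$. For all large $\gamma$ it is not locally optimal for the linear clock.
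\end{theorem}
If $\ell$ is convex in $u$, we are in case $(a)$, since both one-sided limits of $u_*(x,\cdot)$ are strict minimizers of the same convex function.

We say that $u_*$ has \emph{finite switching} if, for a.a. $x$, $u_*(x,\cdot)$ is piecewise continuous on $[0,1]$, with jumps at $0<\tau_1(x)<\dots<\tau_{M(x)}(x)<1$, and $M\in L^2(\Omega)$. The functions $M$ and $\tau_j$ are measurable. Define a finite measure $\mm$ on $Q$ and a norm by
\[
\int f\,d\mm=\int_\Omega\sum_jf(x,\tau_j(x))\,dx,\qquad\|\theta\|_\Theta^2=\int_\Omega\Big(\sum_j|\theta(x,\tau_j(x))|\Big)^2dx .
\]
Let $\Theta\subset L^2(\mm)$ be the space on which this norm is finite. Let $\nu$ be the image of $\mm$ under $(x,t)\mapsto t$. We regard $L^2(\nu)$ as the subspace of $L^2(\mm)$ formed by the functions of $t$ alone, and denote by $\overline f$ the orthogonal projection of $f$ onto it. Thus $\overline f(t)$ is the mean of $f$ over the points that switch at time $t$. For $f=f(x,t,u)$ put
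\[
\jump f(x,\tau)=f(x,\tau,u_*(x,\tau-))-f(x,\tau,u_*(x,\tau+)).
\]

For $(\delta,\rho)\in\R\times Y^*$ and the solution $z$ of \eqref{lin}, define the bounded forms
\begin{align*}
\psi_i'(\delta,\rho)&=\psi_{iT}\delta+(\psi_{i\zeta},z(1))_H,\\
B(\delta,\rho)&=\Psi''(\delta,z(1))+\int_Q\Big(\mathcal G_{yy}z^2+2\delta(\varphi_t+t\mathcal G_{ty})z+\delta^2(2t\mathcal G_t+t^2\mathcal G_{tt})\Big)dxdt .
\end{align*}
A \emph{direction} is a triple $d=(\delta,w,\theta)\in\R\times L^2(Q)\times\Theta$. Its components vary the horizon, the control values and the switching times. We put $\rho_d=w+\jump u\theta\,\mm\in Y^*$, $k=h+t\ell_t$ and
\begin{equation}\label{form}
\QQ(d)=B(\delta,\rho_d)+\int_Q(\ell_{uu}w^2+2\delta k_uw)\,dxdt+\int\big(\jump{h_t}\theta^2+2\delta\jump k\theta\big)d\mm .
\end{equation}
Here $\jump{h_t}=\jump{\ell_t}-\varphi_t\jump u$ is bounded by $(H6)$ and Lemma \ref{L23}, so $\QQ$ is continuous. For $\theta=0$ it is the quadratic form of \cite{KKR}. The critical cone $\CC$ consists of the directions such that
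\begin{itemize}
\item[$(c_1)$] $w\ge0$ where $u_*=a$, $w\le0$ where $u_*=b$, and $h_uw=0$ a.e. in $Q$;
\item[$(c_2)$] $\psi_i'(\delta,\rho_d)\le0$ and $\mu_i\psi_i'(\delta,\rho_d)=0$ for $i\in I_0$.
\end{itemize}

\begin{theorem}\label{T2}
Assume $(H1)$--$(H6)$ and let $u_*$ have finite switching.

\noindent $(a)$ Let $\eta$ be a clock and $\theta_\eta=\eta-\id$. If the reference triple is $\eta$-locally optimal, then
\begin{equation}\label{oneclock}
\EE+\int\jump h\theta_\eta\,d\mm=0,\qquad\QQ(d)+2\EE\delta^2\ge0\quad\text{for all }d=(\delta,w,\delta\theta_\eta)\in\CC .
\end{equation}
Conversely, it is $\eta$-locally optimal if \eqref{oneclock} holds with strict inequality for $d\ne0$.

\noindent $(b)$ If it is strongly locally optimal, then $\EE=0$, $\jump h=0$ $\mm$-a.e., and $\QQ\ge0$ on $\CC$.
\end{theorem}

In the next theorem finite switching is not assumed.

\begin{theorem}\label{T3}
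Assume $(H1)$--$(H6)$. Then $(G)$ holds if and only if the following conditions are fulfilled.

\noindent $(i)$ (the switching condition) $u_*$ has finite switching, and there is $C$ with $\|\theta\|_\Theta\le C\|\theta\|_{L^2(\nu)}$ for all $\theta\in L^2(\nu)$.

\noindent $(ii)$ (the conservation law) $\EE=0$, and $\overline{\jump h}=0$ $\nu$-a.e.

\noindent $(iii)$ (the averaged corner condition) There are $c>0$ and a finite set $F$ such that $\overline{\jump{h_t}}\ge c$ $\nu$-a.e. outside $F$.

\noindent $(iv)$ (the strict second-order condition) $\QQ(d)>0$ for all $d\in\CC\setminus\{0\}$ with $\theta\in L^2(\nu)$.
\end{theorem}

\begin{remark}{\rm
By the Cauchy--Schwarz inequality, the estimate in $(i)$ holds whenever $M$ is bounded. To interpret $(ii)$, consider the Hamiltonian
\[
\mathcal H(t)=\int_\Omega(\mathcal G+\varphi Ay_*)\,dx+\int_t^1\!\!\int_\Omega\mathcal G_t\,dxds .
\]
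Then $\EE=\Psi_T+\int_0^1\mathcal H\,dt$. The state and adjoint equations, together with $h_u\partial_tu_*=0$ between jumps, give $\mathcal H'=-\overline{\jump h}\,\nu$. So the linear clock prescribes only the mean of $\mathcal H$, whereas $(ii)$ says that $\mathcal H=-\Psi_T$ almost everywhere.}
\end{remark}

Strong optimality tests $\QQ$ with all $\theta\in\Theta$, and clocks test it only with $\theta\in L^2(\nu)$. These spaces would coincide if $\Omega$ were a single point. The following example shows what their difference can do. Let $|\Omega|=1$, $A=-\Delta$, $y_0=0$, $L=\psi=0$, $m=0$ and $[a,b]=[-2,2]$. Let $\lambda$ be the first eigenvalue of $A$ and $\phi>0$ its eigenfunction with $\|\phi\|_H=1$. Put $q_0=e^{\lambda(t-1/2)}\phi(x)$, $u_0(t)={\rm sign}(t-\frac12)$ and
\begin{align*}
\ell(t,u)&=(u^2-1)^2+\tfrac14(\tfrac12-t)(3u-u^3),\qquad c_0=2+\frac12\int_Q\frac{q_0^2}{\ell_{uu}(t,u_0)}\,dxdt,\\
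\psi_0(T,y)&=c_0(T-1)^2-(T-1)(q_0(T),y)_H-\int_{Q_T}\big(\ell(t,u_0)-(T-1)q_0u_0\big)dxdt .
\end{align*}
Let $\mathcal V_\gamma(T)$ be the optimal value of $(P_\gamma)$ when the horizon is frozen at $T$.

\begin{theorem}\label{T4}
In this example, $u_*=u_0$ is the unique global solution for the horizon $1$. Put
\[
\gamma_\eta=\frac12\int_\Omega\big(\eta(\tfrac12)+2\phi\big)^2dx,\qquad\gamma_S=\min_\eta\gamma_\eta=2-2\Big(\int_\Omega\phi\,dx\Big)^2>0 .
\]
For $(P_\gamma)$, the triple $(1,y_*,u_*)$ is $\eta$-locally optimal if $\gamma<\gamma_\eta$ and is not if $\gamma>\gamma_\eta$. It satisfies $(G)$ if and only if $\gamma<\gamma_S$. For every $\gamma>0$, however, $T=1$ is a strict local maximum of $\mathcal V_\gamma$.
\end{theorem}

\section{Reduced problem}

In this section $(H1)$--$(H5)$ are in force. Let $\widehat J(T,v)$ and $\widehat\psi_i(T,v)$ be the cost and the final constraints as functions of $(T,v)$, and let $\LL=\widehat J+\sum_{I_0}\mu_i\widehat\psi_i$. For $f=f(x,t,u)$ we abbreviate $f(x,s,v(x,s))$ to $f(v)$.

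\begin{lemma}\label{L41}
Let $v\in U$, $\delta=T-1$ and $\varepsilon=|\delta|+\|v-u_*\|_X\to0$. Then $\widehat\psi_i(T,v)=\psi_i'(\delta,v-u_*)+o(\varepsilon)$ for $i\in I_0$, and
\[
\LL(T,v)-J_*=\EE\delta+\int_Q\big(h(v)-h(u_*)\big)+\delta\int_Q\big(k(v)-k(u_*)\big)+\tfrac12B(\delta,v-u_*)+o(\varepsilon^2).
\]
\end{lemma}
\begin{proof}
The difference $Z=\zeta-y_*$ tends to zero uniformly and satisfies $Z(0)=0$ and
\[
Z_s+T(AZ+cZ)=T(v-u_*)+\delta\,\partial_ty_*-T\big(\psi(x,Ts,y_*)-\psi(x,s,y_*)\big).
\]
Here $c=\int_0^1\psi_y(x,Ts,y_*+rZ)\,dr\to\psi_y$ uniformly. The right-hand side equals $v-u_*+\delta f_*+o(\varepsilon)$ in $X$. Let $z$ solve \eqref{lin} with $\rho=v-u_*$. By Lemma \ref{L21}$(a)$,
\[
(Z,Z(1))=(z,z(1))+o(\varepsilon)=O(\varepsilon)\quad\text{in }L^2(Q)\times H .
\]
Together with $(H3)$ this gives the first assertion. Next, \eqref{state} implies
\[
\LL(T,v)=\Psi(T,\zeta(1))+\int_Q\Big(\varphi\zeta_s+T\varphi A\zeta+T\mathcal G\big(x,Ts,\zeta,v,\varphi(x,s)\big)\Big)dxds .
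\]
Expand to second order in $(T,\zeta)$ at $(1,y_*)$, keeping $v$ fixed. The remainder is $o(\varepsilon^2)$, since $\varphi$ is bounded and $Z\to0$ uniformly. The constant term and the term linear in $\delta$ give $J_*$ and the first three summands. The terms linear in $Z$ cancel, because $\varphi_t=A\varphi+\mathcal G_y$ and $\varphi(1)=-\Psi_\zeta$. The coefficient of $\delta Z$ in the integral is $A\varphi+\mathcal G_y+s\mathcal G_{ty}=\varphi_t+s\mathcal G_{ty}$. In the coefficient of $\delta^2$ we may replace $v$ by $u_*$, as $v\to u_*$ in measure. Hence the quadratic terms equal $\frac12B(\delta,v-u_*)+o(\varepsilon^2)$.
\end{proof}

By $(H4)$, the Gram matrix of the bounded functions $P(0,\psi_{i\zeta})$, $i\in I_0$, over the set $E=\{a+2\varepsilon_0\le u_*\le b-2\varepsilon_0\}$ is invertible for some $\varepsilon_0>0$. So there are $e_j\in L^\infty(Q)$, $j\in I_0$, which vanish outside $E$ and for which $(\psi_i'(0,e_j))_{i,j\in I_0}$ is the identity matrix. Adding a combination of the $e_j$ to $w$ preserves $(c_1)$ and gives the numbers $\psi_i'(\delta,\rho_d)$ any prescribed values. In particular, every pair $(\delta,\theta)$ has the \emph{completion}
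\begin{equation}\label{compl}
\Big(\delta,\ -\sum_{j\in I_0}\psi_j'(\delta,\jump u\theta\,\mm)\,e_j,\ \theta\Big)\in\CC .
\end{equation}

\begin{lemma}\label{L42}
Let $t_n\to0^+$, $v_n\in U$ and $|T_n-1|+\|v_n-u_*\|_X=O(t_n)$. Let $c_{n,i}\le0$ satisfy $c_{n,i}=\widehat\psi_i(T_n,v_n)+o(t_n)$ for $i\in I_0$. Then for large $n$ there are feasible pairs $(T_n,\widetilde v_n)$ with
\[
\|\widetilde v_n-v_n\|_\infty=o(t_n),\qquad\widehat J(T_n,\widetilde v_n)=\LL(T_n,v_n)-\sum_{I_0}\mu_ic_{n,i}+o(t_n^2).
\]
\end{lemma}
\begin{proof}
Let $E_n=\{|v_n-u_*|\le\varepsilon_0\}$, so that $|Q\setminus E_n|\to0$. For $\alpha\in\R^{I_0}$ with $|\alpha|\le1$ and large $n$, we have $v_n^\alpha=v_n+t_n1_{E_n}\sum\alpha_je_j\in U$. The maps $F_n(\alpha)=t_n^{-1}(\widehat\psi_i(T_n,v_n^\alpha)-c_{n,i})_{i\in I_0}$ are continuous, and by Lemma \ref{L41} they converge uniformly to the identity. Brouwer's theorem, applied to $\alpha-F_n(\alpha)$, gives zeros $\alpha_n\to0$ of $F_n$. Put $\widetilde v_n=v_n^{\alpha_n}$. The inactive constraints hold by continuity.

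On $E$ we have $|h_u(x,s,u)|\le C|u-u_*|$. Thus the passage from $v_n$ to $\widetilde v_n$ changes $\int_Qh$ by at most $Ct_n|\alpha_n|(\|v_n-u_*\|_{L^1}+t_n)=o(t_n^2)$. The other terms in Lemma \ref{L41} also change by $o(t_n^2)$.
\end{proof}

Call $r\in(0,1]$ \emph{admissible} if $r<1$ or if $(H6)(b)$ holds. For such $r$ we have $\varphi_t\in C(\overline{Q_r})$ and $\varphi_{tt}\in L^1(Q_r)$, by Lemma \ref{L23} or by assumption.

\begin{lemma}\label{L43}
There are $\sigma>0$ and a modulus of continuity $\omega$ such that the following holds for a.a. $x$, on every interval in which $u_*(x,\cdot)$ has one-sided limits everywhere. Each jump is larger than $\sigma$ in absolute value. If $u,u'$ are the values at $t,t'$ in an interval free of jumps (at its ends, the inner limits), then $|u-u'|\le\omega(|t-t'|)$. If moreover $t,t'\le r$ and $r$ is admissible, then
\begin{equation}\label{flat}
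|h(x,t,u')-h(x,t,u)|\le C_r|t-t'|^2,
\end{equation}
with $C_r$ independent of $x$.
\end{lemma}
\begin{proof}
By continuity, \eqref{kkt} holds for all one-sided limits. Choose $\sigma$ so that $\ell_{uu}$ varies by at most $\Lambda/2$ when $u\in[a,b]$ varies by at most $\sigma$. Suppose that $(t,u)$ and $(t',u')$ satisfy \eqref{kkt} and $|u-u'|\le\sigma$. Omitting $x$, we have
\[
\tfrac\Lambda2|u'-u|^2+h_u(t,u)(u'-u)\le h_u(t,u')(u'-u)\le\big(h_u(t,u')-h_u(t',u')\big)(u'-u),
\]
and both terms on the left are nonnegative. Taking $t=t'$ proves the claim on jumps. In general we obtain $|u-u'|\le\frac2\Lambda\omega_1(|t-t'|)$, where $\omega_1$ is a modulus of continuity of $h_u$ in $t$. On a short interval free of jumps, this bound is smaller than $\sigma$. By the intermediate value theorem, $|u-u'|$ never reaches $\sigma$ there, so the bound holds throughout. On $[0,r]$ the function $h_u$ is Lipschitz in $t$. Hence both terms on the left are $O(|t-t'|^2)$, and Taylor's formula gives \eqref{flat}. Long intervals are covered by enlarging $\omega$ and $C_r$.
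\end{proof}

The next result shows that quadratic growth excludes chattering.

\begin{proposition}\label{P41}
Assume $(G_1)$ and let $r$ be admissible. Then $u_*(x,\cdot)$ is piecewise continuous on $[0,r]$ for a.a. $x$, and the number of its jumps in $(0,r)$ belongs to $L^2(\Omega)$.
\end{proposition}
\begin{proof}
Let $\varepsilon_n\to0^+$ and put
\[
\vartheta_n(s)=\pm\min\{\varepsilon_n,\ s/2,\ (r-s)^+/2\},\qquad\beta_n=\id+\vartheta_n,\qquad v_n=u_*\circ\beta_n^{-1}.
\]
Then $\|\vartheta_n\|_\infty+\|\vartheta_n'\|_{L^1}\le3\varepsilon_n$. Since $h_t$ is bounded on $Q_r\times[a,b]$ and $\varphi_{tt}\in L^1(Q_r)$,
\[
\int_Q\big(h(v_n)-h(u_*)\big)=\int_Q\big(h(x,\beta_n,u_*)\beta_n'-h(x,s,u_*)\big)=\int_{Q_r}(h_t\vartheta_n+h\vartheta_n')+O(\varepsilon_n^2).
\]
Choose the sign of $\vartheta_n$ so that the last integral is nonpositive. For $3\varepsilon_n<s<r-3\varepsilon_n$ we have $v_n(x,s)=u_*(x,s\mp\varepsilon_n)$, and $v_n=u_*$ for $s>r$. Hence $t_n:=\|v_n-u_*\|_X\to0$.

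We claim that $t_n=O(\varepsilon_n)$. Otherwise $\varepsilon_n=o(t_n)$ along a subsequence. For $q\in C^1(\overline Q)$, the same substitution gives $\int_Qq(v_n-u_*)=O(\varepsilon_n)$. Thus $\rho_n=(v_n-u_*)/t_n\wstar0$ in $Y^*$. Lemma \ref{L22} yields $\psi_i'(0,\rho_n)\to0$ and $B(0,\rho_n)\to0$; for $r=1$ we use here the weak continuity of $\Psi''$. By Lemma \ref{L41}, $\LL(1,v_n)\le J_*+o(t_n^2)$. Lemma \ref{L42} with $c_{n,i}=0$ now gives feasible pairs $(1,\widetilde v_n)$ of cost at most $J_*+o(t_n^2)$. They satisfy ${\rm dist}_S\to0$ and $\|\widetilde v_n-u_*\|_X/t_n\to1$, which contradicts $(G_1)$.

The essential variation of $u_*(x,\cdot)$ on $(0,r)$ is at most
\[
\liminf_n\frac1{\varepsilon_n}\int_{3\varepsilon_n}^{r-3\varepsilon_n}|u_*(x,s\mp\varepsilon_n)-u_*(x,s)|\,ds .
\]
By the claim and Fatou's lemma it belongs to $L^2(\Omega)$. A function of bounded variation has one-sided limits, and by Lemma \ref{L43} its jumps exceed $\sigma$. The assertion follows.
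\end{proof}

In the rest of this section we assume $(H6)$ and finite switching. We fix $r\in(r',1)$ in case $(H6)(a)$ and $r=1$ in case $(H6)(b)$.

Put $\tau_0=0$ and $\tau_{M+1}=1$. For $0\le j\le M$, let $U_j(x,\cdot)\in C[0,1]$ agree with $u_*(x,\cdot)$ on $(\tau_j,\tau_{j+1})$ and be constant on each side of this interval. A bounded $\vartheta\in\Theta$ is a \emph{displacement} if the points $\tau_j^\vartheta=\tau_j+\vartheta(x,\tau_j)$ satisfy $0<\tau_1^\vartheta<\dots<\tau_M^\vartheta<1$ for a.a. $x$. With $\tau^\vartheta_0=0$ and $\tau^\vartheta_{M+1}=1$, define
\[
u^\vartheta(x,s)=U_j(x,s)\quad\text{for }\tau_j^\vartheta<s<\tau_{j+1}^\vartheta .
\]
We have $f(u^\vartheta)=f(U_0)+\sum_j1_{\{s>\tau_j^\vartheta\}}(f(U_j)-f(U_{j-1}))$, and therefore
\begin{equation}\label{tele}
\int_Q\big(f(u^\vartheta)-f(u_*)\big)=\int_\Omega\sum_{j=1}^M\int_{\tau_j}^{\tau_j^\vartheta}\big(f(U_{j-1})-f(U_j)\big)dsdx .
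\end{equation}
If $\beta$ is an increasing bi-Lipschitz map of $[0,1]$ onto itself, then $\vartheta=\beta-\id$ is a displacement. By Lemma \ref{L43},
\begin{equation}\label{close}
\|u^{\beta-\id}\circ\beta-u_*\|_\infty\le\omega(\|\beta-\id\|_{C[0,1]}).
\end{equation}

\begin{proposition}\label{P42}
Let $d=(\delta,w,\theta)$ be a direction and $t_n\to0^+$. Suppose that $\delta_n\to\delta$, $w_n\rightharpoonup w$ in $L^2(Q)$, $\theta_n\rightharpoonup\theta$ in $L^2(\mm)$, $\sup_n\|\theta_n\|_\Theta<\infty$ and $t_n(\|w_n\|_\infty+\|\theta_n\|_\infty)\to0$. Suppose also that $t_n\theta_n$ is a displacement and that $v_n=u^{t_n\theta_n}+t_nw_n\in U$, and put $T_n=1+t_n\delta_n$. Then $\rho_n=(v_n-u_*)/t_n$ is bounded in $X$, $\rho_n\wstar\rho_d$, $\widehat\psi_i(T_n,v_n)=t_n\psi_i'(\delta,\rho_d)+o(t_n)$ for $i\in I_0$, and
\begin{align}
\LL(T_n,v_n)-J_*={}&t_n\Big(\EE\delta_n+\int\jump h\theta_n\,d\mm+\int_Q\pi_nw_n\Big)\notag\\
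&+\frac{t_n^2}2\Big(\QQ(d)+\int_Q\Lambda_n(w_n-w)^2+\int\jump{h_t}(\theta_n-\theta)^2d\mm\Big)+o(t_n^2).\label{exp}
\end{align}
Here $\pi_n,\Lambda_n$ are uniformly bounded functions with $\pi_nw_n\ge0$ and $\Lambda_n\ge\Lambda$. Outside a set $R_n$, which depends only on $t_n\theta_n$ and satisfies $|R_n|\to0$, we have $u^{t_n\theta_n}=u_*$, $\pi_n=h_u$ and $\Lambda_n=\ell_{uu}$.
\end{proposition}
\begin{proof}
Write $\vartheta_n=t_n\theta_n$ and $u_n=u^{\vartheta_n}$. For $\tau_j^{\vartheta_n}<s<\tau_{j+1}^{\vartheta_n}$, let $s_n(x,s)$ be the point of $[\tau_j,\tau_{j+1}]$ nearest to $s$. Put
\[
R_n=\{s_n\ne s\},\qquad\pi_n=h_u(x,s_n,u_n),\qquad\Lambda_n=\ell_{uu}(x,s_n,u_n).
\]
Since $u_n(x,s)$ is a one-sided limit of $u_*(x,\cdot)$ at $s_n$, \eqref{kkt} gives $\pi_nw_n\ge0$ and $\Lambda_n\ge\Lambda$. If $(x,s)\in R_n$, then $s_n$ is a switching time $\tau_i$ and $s$ lies between $\tau_i$ and $\tau_i^{\vartheta_n}$. Hence $R_n\subset Q_r$ for large $n$, and
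\begin{equation}\label{layer}
\|1_{R_n}\|_X\le t_n\|\theta_n\|_\Theta,\qquad\int_Q|s_n-s|^2\le\int|\vartheta_n|^3d\mm=o(t_n^2).
\end{equation}
In particular $\rho_n$ is bounded in $X$.

\noindent{\bf Step 1.} First-order limits. Let $f$ and $f_u$ be continuous on $\overline Q\times[a,b]$. By \eqref{tele} and the equicontinuity of the $U_j$, we have $t_n^{-1}\int_Q(f(u_n)-f(u_*))\to\int\jump f\theta\,d\mm$. Moreover $f(v_n)-f(u_n)=t_nf_nw_n$, where the $f_n$ are uniformly bounded and tend to $f_u(u_*)$ in measure. Therefore
\begin{equation}\label{first}
\frac1{t_n}\int_Q\big(f(v_n)-f(u_*)\big)\to\int_Qf_uw+\int\jump f\theta\,d\mm .
\end{equation}
The choice $f=qu$ with $q\in C(\overline Q)$ gives $\rho_n\wstar\rho_d$, and with it the expansion of $\widehat\psi_i$. Since $\rho_n=w_n$ outside $Q_r$, Lemma \ref{L22} and $(H6)$ give $B(\delta_n,\rho_n)\to B(\delta,\rho_d)$.

\noindent{\bf Step 2.} Moving the jumps. Let $i\in\{j-1,j\}$. By \eqref{flat} and the uniform continuity of $h_t$ on $\overline{Q_r}\times[a,b]$,
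\[
h(x,s,U_i(x,s))=h(x,\tau_j,U_i(x,\tau_j))+h_t(x,\tau_j,U_i(x,\tau_j))(s-\tau_j)+o(|s-\tau_j|)
\]
uniformly in $x$ and $j$. Inserting this into \eqref{tele}, we get
\[
\int_Q\big(h(u_n)-h(u_*)\big)=t_n\int\jump h\theta_n\,d\mm+\frac{t_n^2}2\int\jump{h_t}\theta_n^2\,d\mm+o(t_n^2).
\]

\noindent{\bf Step 3.} Changing the values. We have $|h_u(x,s,u_n)-\pi_n|\le C|s_n-s|$, and $|s_n-s|+t_n|w_n|\to0$ uniformly. Taylor's formula and \eqref{layer} give
\[
\int_Q\big(h(v_n)-h(u_n)\big)=t_n\int_Q\pi_nw_n+\frac{t_n^2}2\int_Q\Lambda_nw_n^2+o(t_n^2).
\]
As $\Lambda_nw\to\ell_{uu}w$ in $L^2(Q)$, we have $\int\Lambda_nw_n^2=\int\ell_{uu}w^2+\int\Lambda_n(w_n-w)^2+o(1)$. The integral of $\jump{h_t}\theta_n^2$ splits in the same way. Lemma \ref{L41} and \eqref{first} with $f=k$ now yield \eqref{exp}.
\end{proof}

We draw two consequences. The first will give the necessary conditions and the second the sufficient ones.

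\begin{lemma}\label{L44}
Let $d\in\CC$ and $t_n\to0^+$. Let $t_n\theta_n$ be displacements with $t_n\|\theta_n\|_\infty\to0$ and $\theta_n\to\theta$ in $\Theta$. Then for large $n$ there are feasible pairs $(1+t_n\delta,\widetilde v_n)$ such that $\|\widetilde v_n-u^{t_n\theta_n}\|_\infty\to0$, $(\widetilde v_n-u_*)/t_n\wstar\rho_d$ and
\[
\widehat J(1+t_n\delta,\widetilde v_n)-J_*=t_n\Big(\EE\delta+\int\jump h\theta_n\,d\mm\Big)+\frac{t_n^2}2\QQ(d)+o(t_n^2).
\]
\end{lemma}
\begin{proof}
Put $w_n=w$ at the points outside $R_n$ where $|w|\le t_n^{-1/2}$ and $a\le u_*+t_nw\le b$, and put $w_n=0$ elsewhere. By $(c_1)$, $w_n\to w$ in $L^2(Q)$ and $\pi_nw_n=0$. Apply Proposition \ref{P42}, and then Lemma \ref{L42} with $c_{n,i}=t_n\psi_i'(\delta,\rho_d)$. By $(c_2)$ we have $c_{n,i}\le0$ and $\mu_ic_{n,i}=0$.
\end{proof}

\begin{lemma}\label{L45}
In Proposition \ref{P42}, suppose that the pairs $(T_n,v_n)$ are feasible, that $\widehat J(T_n,v_n)\le J_*+o(t_n^2)$, and that $\EE\delta_n+\int\jump h\theta_nd\mm=Kt_n+o(t_n)$ for some $K\in\R$. Then $d\in\CC$ and
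\[
\QQ(d)+2K+\limsup_n\Big(\Lambda\|w_n-w\|_{L^2}^2+\int\jump{h_t}(\theta_n-\theta)^2d\mm\Big)\le0 .
\]
\end{lemma}
\begin{proof}
The inequality follows from \eqref{exp}, since $\LL\le\widehat J$ at feasible pairs. The same expansion gives $t_n\int_Q\pi_nw_n+\sum\mu_i|\widehat\psi_i(T_n,v_n)|=O(t_n^2)$, where each term is nonnegative. Together with feasibility this proves $(c_2)$. The functions $1_{Q\setminus R_n}w_n$ have the signs required in $(c_1)$ and converge weakly to $w$. So $w$ has these signs, and $h_uw\ge0$. Finally, $\int_Qh_uw\le\lim\int_Q\pi_nw_n=0$, which proves $(c_1)$.
\end{proof}

\section{Proof of main results}

For a clock $\eta$ we have
\begin{equation}\label{beta}
u\circ\xi_T=v\circ\beta_T,\qquad\beta_T=\id+\frac{T-1}T\,\theta_\eta .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Piecewise continuity follows from Proposition \ref{P41}. In case $(a)$, Lemma \ref{L43} shows that $\|v\circ\beta_T-u_*\|_\infty$ and $\|v-u_*\|_\infty$ differ by at most $\omega(C|T-1|)$. So all clocks define the same neighborhoods of the reference triple. It remains to treat case $(b)$.

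\medskip
\noindent{\bf Step 1.} A shift in time moves the control. Choose a compact interval $I\subset(0,1)$ and a set $\Omega_0$ of positive measure such that $u_*(x,\cdot)$ jumps in the interior of $I$ for all $x\in\Omega_0$. Take $\theta\in C_c^\infty(0,1)$ with $\theta=1$ near $I$, and put $\beta^\varepsilon=\id+\varepsilon\theta$. Let $x\in\Omega_0$, let $\tau$ be such a jump time and let $|\varepsilon|$ be small, depending on $x$. Then $|u_*(x,s-\varepsilon)-u_*(x,s)|>\sigma$ for all $s$ between $\tau$ and $\tau+\varepsilon$. By Fatou's lemma, the set $\{|u_*\circ(\beta^\varepsilon)^{-1}-u_*|>\sigma\}$ has measure at least $|\Omega_0||\varepsilon|/2$ for small $|\varepsilon|$. Hence there is $c>0$ such that, for small $|\varepsilon|$,
\begin{equation}\label{push}
\|v\circ\beta^\varepsilon-u_*\|_\infty\le\sigma/2\quad\Longrightarrow\quad\|v-u_*\|_X\ge c|\varepsilon| .
\end{equation}

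\noindent{\bf Step 2.} A clock that certifies the triple. Fix $\gamma$ and suppose that the triple is locally optimal for none of the clocks $\id+n\theta$, $n\in\mathbb N$. By \eqref{beta} there are feasible pairs $(T_n,v_n)$ such that, with $\varepsilon_n=n(T_n-1)/T_n$,
\[
|T_n-1|\le n^{-2},\qquad\|v_n\circ\beta^{\varepsilon_n}-u_*\|_\infty\to0,\qquad\widehat J(T_n,v_n)<J_*+\gamma(T_n-1)^2 .
\]
By dominated convergence, $t_n:=\|v_n-u_*\|_X\to0$. By \eqref{push}, $|T_n-1|\le Ct_n/n$, and the strict inequality then forces $t_n>0$. Since $\EE=0$ and $T_n-1=o(t_n)$, Lemma \ref{L41} gives
\[
\LL(1,v_n)=\LL(T_n,v_n)+o(t_n^2),\qquad\widehat\psi_i(1,v_n)=\widehat\psi_i(T_n,v_n)+o(t_n).
\]
Apply Lemma \ref{L42} to $(1,v_n)$ with $c_{n,i}=\widehat\psi_i(T_n,v_n)$. We obtain feasible pairs $(1,\widetilde v_n)$ with
\[
\widehat J(1,\widetilde v_n)=\widehat J(T_n,v_n)+o(t_n^2)\le J_*+o(t_n^2).
\]
They satisfy ${\rm dist}_S\to0$ and $\|\widetilde v_n-u_*\|_X/t_n\to1$. This contradicts $(G_1)$.

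\medskip
\noindent{\bf Step 3.} The linear clock. Let $w=-\sum_j\psi_j'(1,0)e_j$ and $t_n\to0^+$. Since $h_uw=0$ and $\EE=0$, Lemma \ref{L41} shows that the pairs $(1+t_n,u_*+t_nw)$ satisfy $\widehat\psi_i=o(t_n)$ for $i\in I_0$ and $\LL=J_*+O(t_n^2)$. Lemma \ref{L42} turns them into feasible pairs with $\|\widetilde v_n-u_*\|_\infty\to0$ and $\widehat J\le J_*+Ct_n^2$. So for $\gamma>C$ the triple is not locally optimal for $(P_\gamma)$ and the linear clock. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

$(a)$ Let the triple be $\eta$-locally optimal and $d=(\delta,w,\delta\theta_\eta)\in\CC$. Apply Lemma \ref{L44} with $\theta_n=\delta\theta_\eta/(1+t_n\delta)$. By \eqref{close} and \eqref{beta}, the resulting pairs eventually lie in the neighborhood of Definition \ref{D1}, so their cost is at least $J_*$. Dividing by $t_n$ gives $\delta(\EE+\int\jump h\theta_\eta d\mm)\ge0$. By \eqref{compl} both signs of $\delta$ occur, which proves the equality in \eqref{oneclock}. This equality implies
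\begin{equation}\label{extra}
\EE\delta_n+\int\jump h\,\frac{\delta_n\theta_\eta}{1+t_n\delta_n}\,d\mm=\EE\delta^2t_n+o(t_n)\quad\text{whenever }\delta_n\to\delta .
\end{equation}
Dividing by $t_n^2$ in Lemma \ref{L44} now gives the inequality in \eqref{oneclock}.

Conversely, assume the strict form of \eqref{oneclock}. Suppose that there are feasible pairs with $\widehat J(T_n,v_n)<J_*$, $T_n\to1$ and $\|v_n\circ\beta_{T_n}-u_*\|_\infty\to0$. Put $\vartheta_n=\beta_{T_n}-\id$. By \eqref{close}, $\|v_n-u^{\vartheta_n}\|_\infty\to0$. Let $t_n=|T_n-1|+\|v_n-u^{\vartheta_n}\|_{L^2}$, which is positive, and
\begin{equation}\label{norm}
(\delta_n,w_n,\theta_n)=t_n^{-1}\big(T_n-1,\ v_n-u^{\vartheta_n},\ \vartheta_n\big).
\end{equation}
Along a subsequence, $\delta_n\to\delta$, $w_n\rightharpoonup w$ and $\theta_n\to\delta\theta_\eta$ in $\Theta$. By \eqref{extra}, Lemma \ref{L45} applies with $K=\EE\delta^2$. It gives $d=0$ and $\|w_n\|_{L^2}\to0$, contrary to $|\delta_n|+\|w_n\|_{L^2}=1$.

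\medskip
$(b)$ Let $d\in\CC$ and $\Delta(x)=\min_{0\le j\le M}(\tau_{j+1}-\tau_j)$. Put $\theta_n=\theta$ for those $x$ with $\max_j|\theta(x,\tau_j)|\le t_n^{-1/2}$ and $\Delta(x)>2t_n^{1/2}$, and put $\theta_n=0$ for the other $x$. Then Lemma \ref{L44} applies, and the states converge uniformly by Section 2.1. Hence $\EE\delta+\int\jump h\theta\,d\mm\ge0$. By \eqref{compl} the pair $(\delta,\theta)$ is arbitrary, so $\EE=0$ and $\jump h=0$. The same lemma then gives $\QQ(d)\ge0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

\noindent{\bf Step 1.} Sufficiency. Assume $(i)$--$(iv)$ and suppose that $(G)$ fails. Then there are feasible pairs $(T_n,v_n)$ and increasing bi-Lipschitz maps $\beta_n$ of $[0,1]$ onto itself such that $T_n\to1$, $\vartheta_n:=\beta_n-\id\to0$ uniformly, $\|v_n\circ\beta_n-u_*\|_\infty\to0$ and
\[
\widehat J(T_n,v_n)<J_*+\tfrac1n\big((T_n-1)^2+\|v_n-u_*\|_X^2\big).
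\]
By \eqref{close}, $\|v_n-u^{\vartheta_n}\|_\infty\to0$. The numbers $t_n=|T_n-1|+\|v_n-u^{\vartheta_n}\|_{L^2}+\|\vartheta_n\|_{L^2(\nu)}$ are positive and tend to zero. A subsequence of \eqref{norm} converges weakly in $\R\times L^2(Q)\times L^2(\nu)$ to some $d$. By $(i)$, $\theta\in\Theta$ and the $\theta_n$ are bounded in $\Theta$. So Proposition \ref{P42} applies, $\|v_n-u_*\|_X=O(t_n)$, and $\widehat J(T_n,v_n)\le J_*+o(t_n^2)$. By $(ii)$, Lemma \ref{L45} applies with $K=0$. Since $F$ is finite, $\theta_n\to\theta$ strongly in $L^2(F,\nu)$. Using $(iii)$, we conclude that $d\in\CC$ and
\[
\QQ(d)+\limsup_n\big(\Lambda\|w_n-w\|_{L^2}^2+c\|\theta_n-\theta\|_{L^2(\nu)}^2\big)\le0 .
\]
By $(iv)$, $d=0$ and the convergence is strong. This contradicts the normalization.

\medskip
\noindent{\bf Step 2.} First consequences of $(G)$. From now on we assume $(G)$. Proposition \ref{P41} and $(H6)$ show that $u_*$ has finite switching. Theorem \ref{T2}$(a)$, applied to the clocks $\id+\theta$ with $\theta\in C_c^\infty(0,1)$, gives $(ii)$.

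Let $d\in\CC$ with $\theta\in C_c^\infty(0,1)$, and apply Lemma \ref{L44} with $\theta_n=\theta$. By \eqref{close} the resulting pairs satisfy ${\rm dist}_S\to0$. Since the norm of $Y^*$ is weak$^*$ lower semicontinuous, $(G)$ yields
\begin{equation}\label{coer}
\QQ(d)\ge2\kappa\big(\delta^2+\|\rho_d\|_{Y^*}^2\big).
\end{equation}
We also have, for every direction,
\begin{equation}\label{dual}
\|\rho_d\|_{Y^*}\ge\sigma\|\theta\|_\Theta .
\end{equation}
Indeed, for $0<\varepsilon\le\frac12$ the function
\[
q_\varepsilon(x,s)=\Big(\sum_i|\theta(x,\tau_i)|\Big)\sum_j{\rm sign}\big(\jump u\theta\big)(x,\tau_j)\Big(1-\frac{|s-\tau_j|}{\varepsilon\Delta(x)}\Big)^+
\]
satisfies $\|q_\varepsilon\|_Y\le\|\theta\|_\Theta$ and $\langle\rho_d,q_\varepsilon\rangle\ge\sigma\|\theta\|_\Theta^2+\int_Qwq_\varepsilon$. The last integral tends to zero with $\varepsilon$.

\medskip
\noindent{\bf Step 3.} Weakly null sequences. Let $\theta_n$ be bounded in $\Theta$ and $\theta_n\rightharpoonup0$ in $L^2(\nu)$. Testing with functions in $C(\overline Q)$ shows that $\jump u\theta_n\mm\wstar0$ in $Y^*$. So the completions $d_n=(0,w_n,\theta_n)$ from \eqref{compl} satisfy $\|w_n\|_\infty\to0$. By Lemma \ref{L22} and $(H6)$, $B(0,\rho_{d_n})\to0$. If \eqref{coer} holds for the $d_n$, then \eqref{form} and \eqref{dual} give
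\begin{equation}\label{null}
\int\overline{\jump{h_t}}\,\theta_n^2\,d\nu\ge2\kappa\sigma^2\|\theta_n\|_\Theta^2-o(1).
\end{equation}

\noindent{\bf Step 4.} Proof of $(i)$, $(iv)$ and $(iii)$. Since $\jump{h_t}$ is bounded, \eqref{null} excludes a sequence in $C_c^\infty(0,1)$ with $\|\theta_n\|_\Theta=1$ and $\|\theta_n\|_{L^2(\nu)}\to0$. So the estimate in $(i)$ holds on $C_c^\infty(0,1)$. This space is dense in $L^2(\nu)$, and Fatou's lemma gives $(i)$.

Let $d\in\CC$ with $\theta\in L^2(\nu)$. By $(i)$, $\theta$ is the limit in $\Theta$ of functions $\theta_n\in C_c^\infty(0,1)$. Add to $w$ the combination of the $e_j$ that keeps the values $\psi_i'(\delta,\rho_d)$ unchanged. This gives critical directions converging to $d$, so \eqref{coer} holds for $d$. If $\QQ(d)\le0$, then $\delta=0$ and $\rho_d=0$. By \eqref{dual}, $\theta=0$, and hence $w=0$. This proves $(iv)$.

Finally, put $c=\kappa\sigma^2$ and $F=\{t:\overline{\jump{h_t}}(t)<c\}$. An infinite orthonormal sequence in $L^2(F,\nu)$ would be weakly null, with $1\le\|\theta_n\|_\Theta\le C$. Then \eqref{null} would give $c\ge2c$. Hence $L^2(F,\nu)$ has finite dimension, and $F$ is finite up to a $\nu$-null set. This proves $(iii)$. \hfill$\Box$

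\subsection{Proof of Theorem \ref{T4}}

The state equation gives $(q_0(T),y(T))_H=\int_{Q_T}q_0u$. Therefore
\begin{equation}\label{ex}
J(T,y,u)=c_0(T-1)^2+\int_{Q_T}\big(\ell(t,u)-\ell(t,u_0)-(T-1)q_0(u-u_0)\big)dxdt .
\end{equation}
One computes
\[
\ell_u=(u^2-1)\big(4u+\tfrac34(t-\tfrac12)\big),\qquad\ell(t,-1)-\ell(t,1)=t-\tfrac12,\qquad\ell_{uu}(t,u_0)=8+\tfrac32|t-\tfrac12| .
\]
So $u_0(t)$ is the unique minimizer of $\ell(t,\cdot)$ for $t\in[0,1]\setminus\{\frac12\}$. This proves the first assertion and shows that $\mathcal V_\gamma(1)=0$. Hypotheses $(H1)$--$(H6)$ hold with $\varphi=0$. Moreover $M=1$, $\Theta=L^2(\Omega)$, $\nu$ is the Dirac measure at $\frac12$, $\jump h=0$, and every direction is critical.

Let $w$ and $\theta$ be bounded, $T=1+\varepsilon\delta$ and $v=u^{\varepsilon\theta}+\varepsilon w$. In the original time, the switch occurs at $\frac12+\varepsilon\widehat\theta(x)+O(\varepsilon^2)$, where $\widehat\theta=\theta+\delta/2$. From \eqref{ex} we obtain
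\[
\lim_{\varepsilon\to0}\frac{2\widehat J(T,v)}{\varepsilon^2}=2c_0\delta^2+\int_\Omega(\widehat\theta^2+4\delta\phi\widehat\theta)\,dx+\int_Q(\ell_{uu}w^2-2\delta q_0w)\,dxdt .
\]
Comparison with \eqref{exp} shows that $\EE=0$ and that the right-hand side is $\QQ(d)$. By continuity this formula holds for all $d$. Completing the squares, we find that the form of $(P_\gamma)$ is
\[
\QQ(d)-2\gamma\delta^2=\int_\Omega(\widehat\theta+2\delta\phi)^2dx+\int_Q\ell_{uu}\Big(w-\frac{\delta q_0}{\ell_{uu}}\Big)^2dxdt-2\gamma\delta^2 .
\]
For $\theta=\delta\theta_\eta$ we have $\widehat\theta=\delta\eta(\frac12)$, and Theorem \ref{T2}$(a)$ gives the threshold $\gamma_\eta$. For $\theta\in L^2(\nu)$, $\widehat\theta$ is an arbitrary constant. Conditions $(i)$--$(iii)$ of Theorem \ref{T3} hold with $F=\{\frac12\}$, and $(iv)$ holds exactly when $\gamma<\gamma_S$. The number $\gamma_S$ is positive because $\phi$ is not constant.

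Finally, choose $\delta=\pm1$, $\widehat\theta=-2\delta\phi$ and $w=\delta q_0/\ell_{uu}$. Then $\QQ(d)=0$, so $\mathcal V_\gamma(1\pm\varepsilon)\le-\gamma\varepsilon^2+o(\varepsilon^2)$. For $\gamma>0$ and small $\varepsilon>0$, this is less than $\mathcal V_\gamma(1)$. \hfill$\Box$

\end{document}
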